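\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Erg}{\mathcal{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Two Timescale Stochastic Approximation with Controlled Markov Noise:\\ Exact Rates, and the Failure and Repair of Polyak--Ruppert Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of convergence of two time-scale stochastic approximation when its finite state Markov noise is steered by an arbitrary non-anticipative control. Without such a control, the error of the slower iterate has order $\sqrt{a(n)}$, where $a(n)$ is its own step size. We show that with a control the right order is $\sqrt{b(n)}$, where $b(n)$ is the step size of the \emph{faster} iterate. Under every control, the error divided by $\sqrt{b(n)}$ converges almost surely to a deterministic compact set, and under a suitable control every point of this set is a limit point. The set is described by a differential inclusion built from the ergodic occupation measures of a controlled Ornstein--Uhlenbeck process. The classical rate survives if and only if the Jacobians satisfy one algebraic identity. In particular, Polyak--Ruppert averaging loses its $n^{-1/2}$ guarantee as soon as the control can change the mean Jacobian, and an $\epsilon$-greedy rule can already cause this. We give an online correction that restores the rate under every control. Finally, we characterize the features for which off-policy gradient temporal difference learning keeps its rate under adaptive behaviour policies.
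\end{abstract}

\section{Introduction}

A two time-scale stochastic approximation algorithm \cite{borkartt} updates a slower iterate $\theta_n$ with step size $a(n)$ and a faster iterate $w_n$ with step size $b(n)\gg a(n)$. The basic fact about its accuracy is \emph{decoupling} \cite{konda,mokkadem}. Although $w_n$ has an error of order $\sqrt{b(n)}$ and drives the slower recursion, the error of $\theta_n$ is only of order $\sqrt{a(n)}$. The best known instance is Polyak--Ruppert averaging \cite{ruppert,polyak}, where $\theta_n$ is the running mean of $w_n$ and has error of order $n^{-1/2}$.

Karmakar and Bhatnagar \cite{kb}, building on \cite{borkar}, proved convergence of such algorithms when the Markov noise is driven both by the iterates and by an additional control process, which may depend on the whole past. This is the natural model when data are collected adaptively. The control can be a behaviour policy that is itself being learned, a bandit rule, or another agent. Their theorem holds for every control but gives no rate.

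Here we find the rate, for finite state and control spaces. It turns out that decoupling is false in general. The control can correlate the coefficients of the recursion with the current error of $w_n$. It thereby turns a centred fluctuation of size $\sqrt{b(n)}$ into a drift of size $\sqrt{b(n)}$, which the slower recursion does not average out. This happens even when all the data of the problem are linear and all policies share the same equilibrium. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item We identify a compact set $\K$ to which $(\theta_n-\theta^*)/\sqrt{b(n)}$ converges almost surely under every control. No smaller set has this property (Theorem \ref{main}).
\item Decoupling holds for all controls if and only if $J_{12}J_{22}^{-1}$ is the same for all stationary policies. Here $J_{12}$ and $J_{22}$ are the derivatives in $w$ of the slower and the faster mean field. Otherwise the worst-case rate is exactly $\sqrt{b(n)}$ (Theorem \ref{dich}).
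\item The Polyak--Ruppert average has error of order $n^{-1/2}$ under all controls only when the mean Jacobian does not depend on the policy (Corollary \ref{pr}). One extra adjoint recursion repairs this for any given linear functional. The corrected average has error of order $n^{-1/2}$ under every control, is asymptotically normal at suitable stopping times, and keeps the Polyak--Ruppert variance under stationary policies (Theorem \ref{repair}).
\item For a realizable value function, the TDC algorithm studied in \cite{kb} converges under adaptive behaviour policies. When the class of behaviours is rich enough, it keeps the rate $\sqrt{a(n)}$ exactly when the features are Bellman complete (Theorem \ref{tdc}).
\end{enumerate}

There is a large literature on rates and limit laws for averaged and two time-scale recursions; see \cite{fort,kaledin,hu,hanclt,butyrin} and the recent papers \cite{singh,madhu}. In these works the noise has a single stationary law once the iterate is frozen, and the word ``controlled'', where it appears, refers to dependence on the iterate. The more general frameworks of \cite{yaji,borkargen,mahadevan} concern stability and convergence. To our knowledge no exact rate was known in the presence of the additional control of \cite{borkar,kb}.

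The closest earlier results on loss of accuracy concern a fixed non-smooth mean field. Such a field can produce a bias of the order of the square root of a constant step size \cite{zhang}, and can destroy decoupling \cite{han}. The downward bias of greedily sampled estimates is known as the hot stove effect \cite{denrell}. Among our tools, the perturbed test function method is classical \cite{ky}. Averaging over the occupation measures of a fast controlled diffusion appears in \cite{bg}, and the smoothing in Lemma \ref{smooth} is the one used for superposition principles \cite{figalli}. Our corrected average is related to the online decorrelation of least squares in \cite{deshpande}. Stopping at a fixed amount of information to recover normality goes back to \cite{lai}.

Section \ref{sec_def} sets up the problem and states the two main theorems, which are proved in Section \ref{mres}. Section \ref{disc} shows how to verify the assumptions. Sections \ref{app1} and \ref{app2} contain the applications to averaging and to off-policy learning. We close with some open questions.

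\section{Background, Problem Definition, and Assumptions}
\label{sec_def}

\subsection{\textit{Definitions and Notation}}

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive deterministic constants that may change from line to line. For random sequences, $O(\cdot)$ and $o(\cdot)$ are meant almost surely. A set-valued map is \textit{Marchaud} if it has a closed graph, non-empty compact convex values and linear growth. Locally uniform limits of solutions of the associated differential inclusion are again solutions \cite{benaim}.

Let $\Q$ be the class of $C^1$ functions $V$ on a Euclidean space that have a Lipschitz gradient and satisfy $V(ty)=t^2V(y)$ for $t>0$. Every function with this homogeneity that is smooth away from the origin belongs to $\Q$. We call $V$ \textit{positive} if $V(y)>0$ for $y\ne0$. We shall use two known results.

\begin{lem}[{\cite[Chapters 2 and 4]{bkrs}}]
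\label{fpk}
Let $Lf=\frac12\tr(\Sigma(u)\nabla^2f)+B(u)\cdot\nabla f$ have smooth coefficients on $\R^k$. Suppose that $\Sigma$ is bounded and uniformly positive definite, that $B$ has linear growth, and that $LV\le C-c|u|^2$ for some $C^2$ function $V\ge0$ tending to infinity. Then exactly one probability measure $\mu$ satisfies $\int Lf\,d\mu=0$ for all $f\in C_c^\infty(\R^k)$. It has a finite second moment.
\end{lem}

\begin{lem}[\cite{mp}]
\label{conv}
Let $\mathcal B$ be a compact convex set of matrices such that $\dot y\in\{By:B\in\mathcal B\}$ is exponentially stable. Then there is a positive $V\in\Q$ with $\nabla V(y)\cdot By\le-|y|^2$ for all $y$ and all $B\in\mathcal B$.
\end{lem}

\noindent The Lyapunov function of \cite{mp} is a positive form of some even degree $2p$. A multiple of its $p$-th root has the stated properties.

\subsection{\textit{Problem Definition}}

Let $x_n=(\theta_n,w_n)\in\R^d\times\R^k$, with $x_1$ deterministic, and consider
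\begin{align}
\theta_{n+1}&=\theta_n+a(n)\left[h(x_n,Z_n,A_n)+M^{(1)}_{n+1}\right],\label{slow}\\
w_{n+1}&=w_n+b(n)\left[g(x_n,Z_n,A_n)+M^{(2)}_{n+1}\right].\label{fast}
\end{align}
Put $H=(h,g)$ and $M_n=(M^{(1)}_n,M^{(2)}_n)$. The Markov noise $Z_n$ and the control $A_n$ take values in finite sets $S$ and $U$. All processes are adapted to a filtration $\{\F_n\}$. Nothing else is required of the control, which may be randomized and may use the entire past. We study convergence to a point $x^*=(\theta^*,w^*)$, which we place at the origin.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The conditional law of $(Z_{n+1},M_{n+1})$ given $\F_n$ is a fixed function of $(x_n,Z_n,A_n)$, weakly continuous in $x_n$. Its first marginal is denoted by $p(\cdot|Z_n,A_n,x_n)$. Further, $E[M_{n+1}|\F_n]=0$ and $|M_{n+1}|\le C(1+|x_n|)$.
\item $H$ is Lipschitz in $x$, and $H$ and $p$ have Lipschitz derivatives in $x$ near the origin. For every map $z\mapsto i(z)$ from $S$ to $U$, the matrix $p(z'|z,i(z),0)$ is irreducible.
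\item $a(n)=a_0n^{-\alpha}$ and $b(n)=b_0n^{-\beta}$, where $a_0,b_0>0$ and $\frac12<\beta<\alpha\le1$.
\end{enumerate}
We set
\[
\eps(n)=\frac{a(n)}{b(n)},\qquad t(n)=\sum_{l<n}a(l),\qquad \kappa_0=\lim_{n\to\infty}\frac1{2na(n)},\qquad\kappa=\beta\kappa_0 .
\]
Thus $\kappa=\kappa_0=0$ unless $\alpha=1$. We call $t(n)$ the \textit{slow time}. For a function $v$ on $S$, let $P_xv(z,i)=\sum_{z'}p(z'|z,i,x)v(z')$. The set of ergodic occupation measures at the origin is
\[
D=\Big\{\nu\in\mathcal P(S\times U):\ \sum_{z,i}\nu(z,i)\,p(z'|z,i,0)=\sum_i\nu(z',i)\ \text{ for all }z'\in S\Big\}.
\]
By \textbf{(A2)}, each $\nu\in D$ charges every state and is determined by its stationary policy $\nu(i|z)$. For a function $f$ on $S\times U$ we write $f(\nu)=\sum\nu(z,i)f(z,i)$. We require the origin to be an equilibrium for every stationary policy.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\setcounter{enumi}{3}
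\item $H(0,\nu)=0$ for all $\nu\in D$.
\end{enumerate}

\begin{lem}
\label{poisson}
\begin{enumerate}[label=(\roman*)]
\item If $f(\nu)=0$ for all $\nu\in D$, there is a function $v$ on $S$ with $f(z,i)=v(z)-P_0v(z,i)$ for all $(z,i)$.
\item Let $q(y,z,i)$ be continuous and positively homogeneous of degree two in $y$, with $q(y,\nu)\le-|y|^2$ for all $\nu\in D$. Then there are functions $V_2(\cdot,z)\in\Q$ such that, for all $y,z,i$,
\[
q(y,z,i)+P_0V_2(y,\cdot)(z,i)-V_2(y,z)\le-\tfrac12|y|^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $v$ solve the Poisson equation of one deterministic policy. Then $f-v+P_0v$ vanishes on the graph of that policy and has mean zero under every $\nu\in D$. Change the policy at a single state $z$ to $i$. The new occupation measure charges $(z,i)$, so the function vanishes there too.

(ii) For a unit vector $y$, linear programming duality gives a function $v_y$ on $S$ with $q(y,\cdot)+P_0v_y-v_y\le-1$. The same $v_y$ gives the bound $-\frac12$ at nearby unit vectors. Patch these functions with a smooth partition of unity on the sphere, and extend homogeneously.
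\end{proof}

By \textbf{(A4)} and part (i), there is one vector function $v$ with $H(0,\cdot)=v-P_0v$. Define
\[
\tilde H(x,z,i)=H(x,z,i)+P_xv(z,i)-v(z),\qquad
\xi_{n+1}=M_{n+1}+v(Z_{n+1})-P_{x_n}v(Z_n,A_n).
\]
Then $\tilde H(0,\cdot)=0$, and $\xi_{n+1}=(\xi^{(1)}_{n+1},\xi^{(2)}_{n+1})$ is a martingale difference. Let
\[
J(z,i)=\partial_x\tilde H(0,z,i)=\begin{pmatrix}J_1\\J_2\end{pmatrix}=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix},
\]
and let $\Sigma(z,i)$ be the conditional covariance of $\xi^{(2)}_{n+1}$ when $(x_n,Z_n,A_n)=(0,z,i)$. Under the stationary policy $\nu$, the matrix $J(\nu)$ is the Jacobian of the mean field, and $\Sigma(\nu)$ is the usual asymptotic covariance of the faster noise. We abbreviate $J(Z_n,A_n)$ to $J(n)$, and likewise for other matrices.

\subsection{\textit{Other assumptions needed for the rate analysis}}

\begin{enumerate}[label=\textbf{(A\arabic*)}]
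\setcounter{enumi}{4}
\item $\Sigma(\nu)$ is positive definite for all $\nu\in D$.
\item There are $V_0(\theta)$ and $V_1(\theta,w)$ in $\Q$, with $V_0$ and $V_1(0,\cdot)$ positive, such that for all $x=(\theta,w)$ and $\nu\in D$,
\[
\nabla V_0(\theta)\cdot\big(\kappa_0\theta+J_1(\nu)x\big)+\nabla_wV_1(x)\cdot J_2(\nu)x\le-|x|^2 .
\]
\item Under every control, $x_n\to0$ a.s.
\end{enumerate}
Assumption \textbf{(A6)} expresses stability of the linearization. In the setting of \cite{kb} it holds whenever the linearized faster and slower inclusions are exponentially stable, with the usual margin if $\alpha=1$ (Lemma \ref{verify6}). Assumption \textbf{(A7)} is the kind of conclusion reached in \cite{kb}, and it is automatic for linear algorithms (Lemma \ref{verify7}). Taking $\theta=0$ in \textbf{(A6)} gives
\begin{equation}
\label{faststab}
\nabla_wV_1(0,w)\cdot J_{22}(\nu)w\le-|w|^2 .
\end{equation}
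In particular, each $J_{22}(\nu)$ is Hurwitz.

We now describe the limit. Think of $\vt$ and $u$ as the errors of the two iterates, \emph{both} divided by $\sqrt{b(n)}$. For frozen $\vt$, the variable $u$ should behave like the controlled Ornstein--Uhlenbeck process with generator
\[
L_\vt f(u,z,i)=\nabla f(u)\cdot\big(J_{21}(z,i)\vt+J_{22}(z,i)u\big)+\tfrac12\tr\big(\Sigma(z,i)\nabla^2f(u)\big),
\]
where $(z,i)$ is averaged under a control $\nu\in D$. Let $\Erg(\vt)$ be the set of its ergodic occupation measures. These are the probability measures $m(du,z,i)=\mu(du)\nu_u(z,i)$ on $\R^k\times S\times U$ such that
\begin{equation}
\label{erg}
\nu_u\in D\ \ \mu\text{-a.e.},\qquad\int|u|^2d\mu<\infty,\qquad\int L_\vt f\,dm=0\quad\text{for all }f\in C_c^\infty(\R^k).
\end{equation}
Consider the differential inclusion
\begin{equation}
\label{di}
\dot\vt(t)\in\hat h(\vt(t)),\qquad
\hat h(\vt)=\Big\{\kappa\vt+\int\big(J_{11}(z,i)\vt+J_{12}(z,i)u\big)\,dm:\ m\in\Erg(\vt)\Big\},
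\end{equation}
and define
\[
\K=\{\vt(0):\ \vt(\cdot)\text{ is a bounded solution of (\ref{di}) on all of }\R\}.
\]
This set depends on the step sizes only through $\kappa$.

\begin{lem}
\label{march}
The map $\hat h$ is Marchaud, and every solution of (\ref{di}) is bounded in forward time. Also, $0\in\hat h(0)$ and $\K$ is compact. For every $m\in\Erg(\vt)$, the marginal $\mu$ has full support.
\end{lem}
\begin{proof}
Let $m\in\Erg(\vt)$, and let $\mathsf v$ be the corresponding element of $\hat h(\vt)$. Since $\mu$ has a second moment, truncation and mollification extend the identity in (\ref{erg}) to all $C^2$ functions with bounded Hessian. Applying it to mollifications of $V_1(\vt,\cdot)$ gives
\[
\Big|\int\nabla_wV_1(\vt,u)\cdot(J_{21}\vt+J_{22}u)\,dm\Big|\le C .
\]
Now integrate \textbf{(A6)} at $x=(\vt,u)$ and $\nu=\nu_u$. As $\kappa\le\kappa_0$ and $\nabla V_0(\vt)\cdot\vt=2V_0(\vt)\ge0$, we get
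\begin{equation}
\label{dilyap}
\nabla V_0(\vt)\cdot\mathsf v\le C-|\vt|^2-\int|u|^2d\mu .
\end{equation}
Since $|\mathsf v|\le C(|\vt|+\int|u|\,d\mu)$, it follows that $\int|u|^2d\mu\le C(1+|\vt|^2)$. This gives linear growth. It also gives tightness and uniform integrability of $u$. The condition $\nu_u\in D$ is equivalent to
\begin{equation}
\label{balance}
\int f(u)\big(p(z'|z,i,0)-1_{\{z=z'\}}\big)\,dm=0\quad\text{for all }f\in C^\infty_c(\R^k),\ z'\in S .
\end{equation}
So the constraints are linear and pass to limits, and $\hat h$ has convex values and a closed graph. A constant $\nu_u$, together with the stationary Gaussian law of the resulting Ornstein--Uhlenbeck process, gives an element of $\Erg(\vt)$. It is centred when $\vt=0$, so $0\in\hat h(0)$. By (\ref{dilyap}), $\frac{d}{dt}V_0\le C-cV_0$ along solutions. Hence solutions are bounded in forward time, and those bounded on $\R$ lie in a fixed ball. Thus $\K$ is compact.

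Suppose that $\mu$ vanishes on a ball of radius $r>0$ about $u_0$. Choose $R$ with $\mu(|u-u_0|<R)>0$. Put $y=u-u_0$, $s=(R^2-|y|^2)^+$ and $f=s^q$ with $q\ge3$. Then
\[
L_\vt f(u,\nu_u)\ge qs^{q-2}\big[2(q-1)\,y^T\Sigma(\nu_u)y-C'\big],
\]
where $C'$ does not depend on $q$. By \textbf{(A5)}, for large $q$ this is positive on $r\le|y|<R$. As $L_\vt f=0$ for $|y|\ge R$, this contradicts $\int L_\vt f\,dm=0$.
\end{proof}

The next two theorems are our main results.

\begin{thm}[Exact rate of the slower iterate]
\label{main}
Assume \textbf{(A1)--(A7)}.
\begin{enumerate}[label=(\alph*)]
\item Under every control,
\[
\operatorname{dist}\Big(\frac{\theta_n-\theta^*}{\sqrt{b(n)}},\,\K\Big)\to0\quad\text{a.s.}
\]
\item There is a control under which the set of limit points of $(\theta_n-\theta^*)/\sqrt{b(n)}$ is almost surely equal to $\K$. Under this control, for each $\vt^*\in\K$ and $\eta>0$, there is a deterministic subsequence along which almost surely all limit points lie within $\eta$ of $\vt^*$.
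\end{enumerate}
\end{thm}

\begin{thm}[Criterion for decoupling]
\label{dich}
Assume \textbf{(A1)--(A7)}, and consider the condition
\begin{equation}
\label{LF}
J_{12}(\nu)J_{22}(\nu)^{-1}\ \text{ does not depend on }\nu\in D .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If (\ref{LF}) holds, then $\K=\{0\}$. Under every control, $(\theta_n-\theta^*)/\sqrt{a(n)}$ is tight and $|\theta_n-\theta^*|=O(\sqrt{a(n)\log n})$ a.s.
\item If (\ref{LF}) fails, then $\K\ne\{0\}$. Under the control of Theorem \ref{main}(b),
\[
\limsup_{n\to\infty}\frac{|\theta_n-\theta^*|}{\sqrt{b(n)}}=\max_{\vt\in\K}|\vt|>0\quad\text{a.s.,}
\]
and $(\theta_n-\theta^*)/s_n$ is not tight for any deterministic $s_n=o(\sqrt{b(n)})$.
\end{enumerate}
\end{thm}

\begin{rmk}
Without a control, $D$ is a single point and part (a) is the classical decoupled rate. If $D$ has more than one point, then for given $J_{22}$ the arrays $J_{12}(z,i)$ that satisfy (\ref{LF}) form a proper linear subspace. So case (b) is the typical one.
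\end{rmk}

\section{Main Results}
\label{mres}

We first bound the rescaled iterates with a Lyapunov function that has one term for each of $\theta$, $w$ and $Z$. We then identify the limiting occupation measures of the rescaled faster iterate, which gives Theorem \ref{main}(a). For the converse, the controller simulates an auxiliary copy of the rescaled recursion, driven by the true noise, and steers that copy. Stability of the linearization forces the true iterates to follow it.

Put $\Gamma_n=\operatorname{diag}(a(n)I_d,b(n)I_k)$ and $\tilde x_n=(\tilde\theta_n,\tilde w_n)=x_n+\Gamma_nv(Z_n)$. While $x_n$ is near the origin,
\begin{equation}
\label{lin}
\tilde x_{n+1}=\tilde x_n+\Gamma_n\big[J(n)\tilde x_n+\xi_{n+1}+O(b(n)+|x_n|^2)\big],
\end{equation}
with a deterministic constant. Let $X_n=(\vt_n,u_n)=\tilde x_n/\sqrt{b(n)}$, so that $X_n-x_n/\sqrt{b(n)}\to0$. Since $\sqrt{b(n)/b(n+1)}=1+\beta/(2n)+O(n^{-2})$, we obtain
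\begin{equation}
\label{scaled}
\begin{split}
\vt_{n+1}&=\vt_n+a(n)\big[\kappa\vt_n+J_1(n)X_n+r^{(1)}_n\big]+\iota\,a(n)b(n)^{-1/2}\xi^{(1)}_{n+1},\\
u_{n+1}&=u_n+b(n)\big[J_2(n)X_n+r^{(2)}_n\big]+\iota\,b(n)^{1/2}\xi^{(2)}_{n+1},
\end{split}
\end{equation}
with $\iota=1$ and, by \textbf{(A7)}, $|r_n|=o(1)(1+|X_n|)$. We shall also use (\ref{scaled}) with $\iota=0$, for the difference of two solutions.

\begin{lem}
\label{mart}
Let $N_n$ be a martingale with $|N_{n+1}-N_n|\le Ca(n)b(n)^{-1/2}R_n$, where $R_n$ is $\F_n$-measurable. For each $\eta>0$ there is $C_\eta$ such that almost surely, for all large $n$ and all $m\ge n$,
\[
|N_m-N_n|\le\eta\sum_{l=n}^{m-1}a(l)R_l^2+C_\eta\,\eps(n)\log n .
\]
In particular, if $R_n\equiv1$, the oscillation of $N$ over slow time intervals of bounded length tends to zero.
\end{lem}
\begin{proof}
Fix $n$ and let $\lambda=2\eta/(C^2\eps(n))$. Since $\eps(\cdot)$ is non-increasing, Hoeffding's lemma shows that the processes
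\[
\exp\Big(\pm\lambda(N_m-N_n)-\lambda\eta\sum_{l=n}^{m-1}a(l)R_l^2\Big),\qquad m\ge n,
\]
are supermartingales. Each exceeds $n^2$ at some time with probability at most $n^{-2}$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lem}[Energy inequality]
\label{energy}
There are $V_2(\cdot,z)\in\Q$, $\delta_0\in(0,1)$ and $n_0$ with the following properties. For any adapted process $X_n=(\vt_n,u_n)$ of bounded random variables, put
\[
W_n=V_0(\vt_n)+\eps(n)V_1(X_n)+a(n)V_2(X_n,Z_n).
\]
For $n\ge n_0$, $W_n$ lies between two constant positive multiples of $|\vt_n|^2+\eps(n)|u_n|^2$. There is a martingale $N$ such that, whenever $n\ge n_0$, $|x_n|\le\delta_0$ and (\ref{scaled}) holds at step $n$,
\begin{equation}
\label{onestep}
W_{n+1}-W_n\le a(n)\big[-\tfrac14|X_n|^2+C(\iota+|r_n|^2)\big]+N_{n+1}-N_n .
\end{equation}
Moreover, almost surely, for all large $n$,
\begin{equation}
\label{summed}
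W_m-W_n+\frac18\sum_{l=n}^{m-1}a(l)|X_l|^2\le C\sum_{l=n}^{m-1}a(l)(\iota+|r_l|^2)+C\eps(n)\log n
\end{equation}
for every $m\ge n$ such that (\ref{scaled}) holds and $b(l)|X_l|^2\le1$ for $n\le l<m$.
\end{lem}
\begin{proof}
Take $V_2$ from Lemma \ref{poisson}(ii), applied to
\[
q(X,z,i)=\nabla V_0(\vt)\cdot\big(\kappa\vt+J_1(z,i)X\big)+\nabla_wV_1(X)\cdot J_2(z,i)X .
\]
This is allowed by \textbf{(A6)}. The bounds on $W_n$ follow from $V_1(X)\ge c|u|^2-C|\vt|^2$, $\eps(n)\to0$ and $a(n)=o(\eps(n))$.

Write $a,b,\eps$ for the values at $n$, and let $R=|X_n|+|r_n|$. As $\xi_{n+1}$ is bounded when $|x_n|\le1$,
\[
|\vt_{n+1}-\vt_n|\le C(aR+\iota ab^{-1/2}),\qquad|X_{n+1}-X_n|\le C(bR+\iota b^{1/2}).
\]
Expand $V_0$ and $\eps V_1$ to first order. The remainders are at most $Ca(bR^2+\iota)$. Each of the following is at most $o(1)\,a\,(R^2+\iota)$, with a deterministic $o(1)$:
\begin{itemize}
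\item the drift part of $\eps\nabla_\theta V_1(X_n)\cdot(\vt_{n+1}-\vt_n)$;
\item the effect of replacing $\eps(n+1)$ and $a(n+1)$ by $\eps$ and $a$, because $\eps-\eps(n+1)\le Ca/(nb)$ and $nb\to\infty$;
\item the effect of replacing $X_{n+1}$ by $X_n$ in $aV_2(X_{n+1},Z_{n+1})$.
\end{itemize}
What remains of $W_{n+1}-W_n$ is at most
\[
a\big[q(X_n,Z_n,A_n)+P_{x_n}V_2(X_n,\cdot)(Z_n,A_n)-V_2(X_n,Z_n)\big]+Ca|X_n||r_n|+N_{n+1}-N_n .
\]
Here $N_{n+1}-N_n$ consists of the first order terms in $\xi_{n+1}$ and of $a[V_2(X_n,Z_{n+1})-P_{x_n}V_2(X_n,\cdot)(Z_n,A_n)]$. The bracket in the display is at most $(-\frac12+C\delta_0)|X_n|^2$. This proves (\ref{onestep}) for small $\delta_0$ and large $n_0$.

On the event $\{|x_n|\le\delta_0,\ b|X_n|^2\le1\}\in\F_n$ we have $|N_{n+1}-N_n|\le Cab^{-1/2}|X_n|$. Multiply the increments by the indicator of this event, and apply Lemma \ref{mart} with $\eta=\frac18$. Together with \textbf{(A7)}, this gives (\ref{summed}).
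\end{proof}

\begin{lem}[Single time-scale version]
\label{single}
Let $s(n)$ be either $a(n)$ or $b(n)$. Let $B(z,i)$ be matrices, and let $V\in\Q$ be positive with $\nabla V(y)\cdot B(\nu)y\le-|y|^2$ for $\nu\in D$. Let $\xi'_{n+1}$ be martingale differences with $|\xi'_{n+1}|\le C(1+|x_n|)$. Then Lemma \ref{energy} holds for the recursion
\[
Y_{n+1}=Y_n+s(n)\big[B(n)Y_n+r_n\big]+s(n)^{1/2}\xi'_{n+1},
\]
with $X=Y$, $a=b=s$, $\eps\equiv1$ and $\iota=1$, and with $W_n$ comparable to $|Y_n|^2$.
\end{lem}
\begin{proof}
Take $W_n=V(Y_n)+s(n)V_2(Y_n,Z_n)$ and repeat the proof without the component $\vt$. The inequality of Lemma \ref{mart} holds with $a=b=s$, and there is no error from the variation of $\eps$.
\end{proof}

We combine these inequalities with a form of Gronwall's lemma. Suppose that $W_l\ge0$ and $a(l)\le1$ on an interval of indices, and that $W_m-W_n+c\sum_{l=n}^{m-1}a(l)W_l\le\delta(1+t(m)-t(n))$ for all $n\le m$ in it. Then, on that interval,
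\begin{equation}
\label{gron}
W_m\le Ce^{-c'(t(m)-t(n))}W_n+C\delta ,
\end{equation}
with $C,c'>0$ depending only on $c$. Indeed, if $t(m)-t(n)\le2/c+1$, then $W_m\le W_l+C\delta$ for all $l\in[n,m]$. If also $t(m)-t(n)\ge2/c$, inserting this into the hypothesis gives $W_m\le W_n/2+C\delta$. Now iterate.

\begin{lem}
\label{apriori}
Under every control, the rescaled iterates almost surely satisfy
\[
\limsup_nW_n\le C,\qquad\sum_{l=n}^{m-1}a(l)|X_l|^2\le C(1+t(m)-t(n))\ \text{ for all large $n$ and $m\ge n$},\qquad|u_n|^2=O(\log n).
\]
In particular, $\vt_n$ is bounded and $|x_n|^2=O(b(n)\log n)$.
\end{lem}
\begin{proof}
By \textbf{(A7)}, $b(n)|X_n|^2\to0$. Since $|r_n|^2=o(1)(1+|X_n|^2)$, the part of $|r_l|^2$ involving $X_l$ can be absorbed in the left side of (\ref{summed}). The first claim then follows from (\ref{gron}), and the second from (\ref{summed}). For the third, apply Lemma \ref{single} to $u_n$ with $s=b$, using (\ref{faststab}) and including the bounded term $J_{21}(n)\vt_n$ in $r_n$. Then use (\ref{gron}), with $b$ in place of $a$ and with $\delta=O(\log m)$.
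\end{proof}

\begin{lem}[Occupation measures]
\label{occ}
Let $Y_n$ be an adapted $\R^k$-valued process. Almost surely the following holds. Let $I_j=[n_j,n_j')$ be intervals with $n_j\to\infty$ and $t(n_j')-t(n_j)\to T$, on which
\[
Y_{n+1}=Y_n+b(n)\big[J_{21}(n)\Theta_n+J_{22}(n)Y_n+e(Y_n)+o(1)(1+|Y_n|)\big]+b(n)^{1/2}\xi^{(2)}_{n+1}.
\]
Suppose that $e$ is bounded and continuous, that $\sup_j\sum_{n\in I_j}a(n)|Y_n|^2<\infty$, and that $\Theta_n$, as a function of $t(n)-t(n_j)$, converges uniformly to a continuous path $\Theta(\cdot)$. Then the measures
\[
\sum_{n\in I_j}a(n)\,\delta_{(t(n)-t(n_j),\,Y_n,\,Z_n,\,A_n)}
\]
are tight, and $|u|$ is uniformly integrable under them. Every limit has the form $dt\,m_t(du,z,i)$. For a.e. $t\in[0,T]$, $m_t$ is a probability measure with a finite second moment that satisfies (\ref{balance}) and
\begin{equation}
\label{pert}
\int\big(L_{\Theta(t)}f+e\cdot\nabla f\big)\,dm_t=0\quad\text{for all }f\in C_c^\infty(\R^k).
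\end{equation}
\end{lem}
\begin{proof}
The second moment bound gives everything except the two identities. It suffices to prove these for a countable family of $f$ that approximates each test function in $C^2$ with bounded supports.

Fix such an $f$. We have $|Y_{n+1}-Y_n|=o(1)(1+|Y_n|)$ on the intervals $I_j$. So for large $j$, $f(Y_{n+1})-f(Y_n)$ vanishes unless $Y_n$ lies in a fixed ball. Taylor's formula and the continuity of the noise covariance give
\[
\eps(n)\big[f(Y_{n+1})-f(Y_n)\big]=a(n)\big[(L_{\Theta_n}f+e\cdot\nabla f)(Y_n,Z_n,A_n)+o(1)\big]+N_{n+1}-N_n .
\]
Here $N_{n+1}-N_n$ is $a(n)b(n)^{-1/2}\nabla f(Y_n)\cdot\xi^{(2)}_{n+1}$ plus the centred second order term, both multiplied by $1_{\{|x_n|\le1\}}$. This martingale does not depend on the intervals, and Lemma \ref{mart} applies to it with $R_n\equiv1$. By summation by parts, the left side sums to $O(\eps(n_j))$ over any subinterval of $I_j$. Passing to the limit and differentiating in $t$ gives (\ref{pert}).

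Similarly, $a(n)f(Y_n)(1_{\{Z_{n+1}=z'\}}-1_{\{Z_n=z'\}})$ sums to $o(1)$ over any subinterval, because $f(Y_{n+1})-f(Y_n)\to0$. By Lemma \ref{mart} we may replace $1_{\{Z_{n+1}=z'\}}$ by $p(z'|Z_n,A_n,x_n)$. Since $x_n\to0$, this gives (\ref{balance}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
View $\vt_n$ as a function of slow time. It is bounded by Lemma \ref{apriori}. By Lemma \ref{mart}, the noise in the first line of (\ref{scaled}) is negligible over bounded slow time intervals. The second bound of Lemma \ref{apriori} and the Cauchy--Schwarz inequality show that the contribution of $r^{(1)}_n$ is negligible too, and that the time shifts of the path are asymptotically equicontinuous.

Suppose that $\vt_{n_j}\to\vt^*$. Along a subsequence, the paths shifted by $t(n_j)$ converge locally uniformly to a bounded continuous path $\vt(\cdot)$ on $\R$ with $\vt(0)=\vt^*$. Apply Lemma \ref{occ} with $Y_n=u_n$, $\Theta_n=\vt_n$ and $e=0$ on any bounded time interval. Passing to the limit in (\ref{scaled}), we find that $\vt(\cdot)$ is absolutely continuous and that, for a.e. $t$,
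\begin{equation}
\label{limitpath}
\dot\vt(t)=\kappa\vt(t)+\int\big(J_{11}\vt(t)+J_{12}u\big)\,dm_t,\qquad m_t\in\Erg(\vt(t)).
\end{equation}
Hence $\vt^*\in\K$.
\end{proof}

For the converse we must realize a given $m\in\Erg(\vt)$. The feedback $u\mapsto\nu_u$ is only measurable and it enters the diffusion matrix, so it need not determine $\mu$. We therefore smooth it, at the price of a small extra drift.

\begin{lem}
\label{smooth}
Let $m\in\Erg(\vt)$ and $\eta>0$. There are smooth maps $\nu:\R^k\to D$ and $e:\R^k\to\R^k$, with $|e|\le C\eta$, that have the following property. Exactly one probability measure of the form $m'=\mu'(du)\nu(u)(z,i)$ satisfies $\int(L_\vt f+e\cdot\nabla f)\,dm'=0$ for all $f\in C_c^\infty(\R^k)$, and
\[
\int(J_{11}\vt+J_{12}u)\,dm'=\int(J_{11}\vt+J_{12}u)\,dm .
\]
\end{lem}
\begin{proof}
Let $(u,z,i)$ have law $m$. Let $\zeta$ be independent of it, with a smooth even density supported in the ball of radius $\eta$. Let $m'$ be the law of $(u+\zeta,z,i)$. As $\mu$ has full support, $u+\zeta$ has a smooth positive density. Define $\nu(u')$ as the conditional law of $(z,i)$ given $u+\zeta=u'$, and put
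\[
e(u')=-E\big[J_{22}(z,i)\zeta\,\big|\,u+\zeta=u'\big].
\]
Both maps are ratios of smooth convolutions. Also $\nu(u')\in D$, because it is a mixture of the $\nu_u$. Applying (\ref{erg}) to $f(\cdot+\zeta)$ and averaging over $\zeta$ gives the required equation for $m'$. The last identity holds because $E\zeta=0$. Uniqueness follows from Lemma \ref{fpk}, by \textbf{(A5)} and (\ref{faststab}), with a mollification of $V_1(0,\cdot)$ as Lyapunov function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
\textit{Step 1: a routine for one target.} Fix $\vt^*\in\K$ and $\eta\in(0,1)$, and put $T=1/\eta$. Take a bounded solution $\varphi$ of (\ref{di}) on $\R$ with $\varphi(T)=\vt^*$. It stays in $\K$ and is Lipschitz. Divide $[0,T]$ into $q$ equal stages. In stage $j$, pick a time $t_j$ with $\dot\varphi(t_j)\in\hat h(\varphi_j)$, where $\varphi_j=\varphi(t_j)$. Let $\tilde\varphi$ be the piecewise linear path that starts at $\varphi(0)$ and has slope $\dot\varphi(t_j)$ in stage $j$. For large $q$ we can arrange that
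\[
|\varphi(t)-\varphi_j|\le\eta\quad\text{and}\quad|\tilde\varphi(t)-\varphi_j|\le\eta\quad\text{throughout stage }j .
\]
Indeed, if each $t_j$ is uniform on its stage, the expected $L^1$ distance between the derivatives of $\tilde\varphi$ and $\varphi$ tends to zero as $q\to\infty$. Choose $m_j\in\Erg(\varphi_j)$ that produces the velocity $\dot\varphi(t_j)$. Let $\nu_j(\cdot)$, $e_j$ and $m_j'$ be given by Lemma \ref{smooth}.

The routine runs for slow time $T$. It starts an auxiliary process $\hat X_n=(\hat\vt_n,\hat u_n)$ at $(\varphi(0),0)$. During stage $j$ it draws $A_n$ from the policy $\nu_j(\hat u_n)(\cdot|Z_n)$, and sets
\begin{equation}
\label{aux}
\begin{split}
\hat\vt_{n+1}&=\hat\vt_n+a(n)\big[\kappa\varphi_j+J_{11}(n)\varphi_j+J_{12}(n)\hat u_n\big]+a(n)b(n)^{-1/2}\xi^{(1)}_{n+1},\\
\hat u_{n+1}&=\hat u_n+b(n)\big[J_{21}(n)\varphi_j+J_{22}(n)\hat u_n+e_j(\hat u_n)\big]+b(n)^{1/2}\xi^{(2)}_{n+1}.
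\end{split}
\end{equation}
This uses only past information.

Take one routine for each $\vt^*$ in a countable dense subset of $\K$ and each $\eta\in\{\frac12,\frac13,\dots\}$. Our control executes them in a fixed order in which each occurs infinitely often, with one idle step between executions. The starting and ending times are deterministic. We now fix a routine and take limits along its executions.

\textit{Step 2: the auxiliary process follows $\tilde\varphi$.} Let $n'$ be the start of an execution. Apply Lemma \ref{single} to $\hat u_n$, with a bounded $r_n$. As long as $b(l)|\hat u_l|^2\le1$ for $n'\le l<m$, (\ref{gron}) gives $|\hat u_m|^2\le C\log m$. For large $n'$, induction shows that both bounds hold throughout the execution. By (\ref{summed}),
\[
\sum_{l=n'}^{m-1}b(l)\big(|\hat u_l|^2-C\big)\le C\log n'
\]
for every $m$ in the execution. Since $\eps(\cdot)$ decreases, summation by parts gives $\sum_{l=n'}^{m-1}a(l)(|\hat u_l|^2-C)\le C\eps(n')\log n'$.

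Thus Lemma \ref{occ} applies to stage $j$, with $\Theta\equiv\varphi_j$ and $e=e_j$. The variables
\[
f(\hat u_n)1_{\{Z_n=z\}}\big(1_{\{A_n=i\}}-\nu_j(\hat u_n)(i|z)\big)
\]
are bounded martingale differences during this stage. By Lemma \ref{mart}, under any limit $m_t$ the conditional law of $i$ given $(u,z)$ is $\nu_j(u)(i|z)$. The conditional law of $(z,i)$ given $u$ lies in $D$ by (\ref{balance}), so it equals $\nu_j(u)$. The uniqueness in Lemma \ref{smooth} now gives $m_t=m_j'$ for a.e. $t$. By (\ref{aux}), $\hat\vt$ converges uniformly to $\tilde\varphi$, almost surely.

\textit{Step 3: the true process follows the auxiliary one.} By Step 2, in all late executions $|\hat\vt_n-\varphi_j|\le2\eta$ during stage $j$. So $\hat X_n$ satisfies (\ref{scaled}) with $\iota=1$ and $|r_n|\le C\eta$. The noise cancels in the difference $X_n-\hat X_n$, which therefore satisfies (\ref{scaled}) with
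\[
\iota=0,\qquad|r_n|\le C\eta+o(1)(1+|X_n|).
\]
Also $b(n)|X_n-\hat X_n|^2\to0$. Apply (\ref{summed}) to the difference. By Lemma \ref{apriori}, its energy at the start of a late execution is at most $C$, and the hypothesis of (\ref{gron}) holds with $\delta=C\eta^2+o(1)$. Hence, along the ending times of the routine,
\[
\limsup|\vt_n-\hat\vt_n|^2\le Ce^{-c'/\eta}+C\eta^2\quad\text{a.s.}
\]
Since $|\tilde\varphi(T)-\vt^*|\le2\eta$, we get $\limsup|\vt_n-\vt^*|\le C\eta$ along these times. The constant does not depend on the routine. There are countably many routines, so this and part (a) prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
(a) Let $G$ be the common value in (\ref{LF}), and put $B=J_{11}-GJ_{21}$. Taking $w=-J_{22}(\nu)^{-1}J_{21}(\nu)\theta$ in \textbf{(A6)} gives
\[
\nabla V_0(\theta)\cdot\big(B(\nu)+\kappa_0I\big)\theta\le-|\theta|^2\quad\text{for all }\nu\in D .
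\]
By Lemma \ref{poisson}(i), there is a matrix function $\Psi$ on $S$ with $J_{12}-GJ_{22}=\Psi-P_0\Psi$. Define
\[
\zeta_n=\tilde\theta_n-\eps(n)G\tilde w_n+a(n)\Psi(Z_n)\tilde w_n .
\]
When (\ref{lin}) is substituted, the terms linear in $\tilde w_n$ cancel up to a martingale difference. We obtain
\[
\zeta_{n+1}=\zeta_n+a(n)\big[B(n)\zeta_n+\xi'_{n+1}+r'_n\big],\qquad
|r'_n|\le C\Big(b(n)+|x_n|^2+\eps(n)|\tilde w_n|+\frac{|\tilde w_n|}{nb(n)}\Big),
\]
where $\xi'_{n+1}=\xi^{(1)}_{n+1}-G\xi^{(2)}_{n+1}+(\Psi(Z_{n+1})-P_{x_n}\Psi(Z_n,A_n))\tilde w_n$. If $|x_n|^2\le b(n)\log^2n$, then \textbf{(A3)} gives $|r'_n|=o(\sqrt{a(n)})$ with a deterministic bound. In that case $Y_n=\zeta_n/\sqrt{a(n)}$ satisfies the recursion of Lemma \ref{single}, with $s=a$, matrices $B+\kappa_0I$ and $|r_n|=o(1)(1+|Y_n|)$.

By Lemma \ref{apriori}, the condition on $x_n$ holds eventually, and $Y_n-\theta_n/\sqrt{a(n)}\to0$. Lemma \ref{single} and (\ref{gron}) give $|Y_n|^2=O(\log n)$. This is the almost sure rate, and $\K=\{0\}$ follows from Theorem \ref{main}(b).

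For tightness, let $\tau$ be the first $l\ge n_1$ with $|x_l|^2>b(l)\log^2l$. For large $n_1$, the version of (\ref{onestep}) for $Y_l$ gives
\[
E\big[W_{l+1}1_{\{\tau>l+1\}}\big]\le(1-ca(l))\,E\big[W_l1_{\{\tau>l\}}\big]+Ca(l),\qquad l\ge n_1 .
\]
So $\sup_lE[|Y_l|^21_{\{\tau>l\}}]<\infty$. Since $P(\tau<\infty)\to0$ as $n_1\to\infty$, the sequence $Y_n$ is tight.

(b) Fix $\nu_0\in D$ and put $G=J_{12}(\nu_0)J_{22}(\nu_0)^{-1}$. There is $\nu_1\in D$ with $\Delta=J_{12}(\nu_1)-GJ_{22}(\nu_1)\ne0$. Choose $\ell$ with $\Delta^T\ell\ne0$. Choose a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and is positive elsewhere, and consider the feedback
\[
\nu(u)=\nu_0+\chi(\ell\cdot\Delta u)\,(\nu_1-\nu_0).
\]
By Lemma \ref{fpk}, for each $\vt$ exactly one $m_\vt\in\Erg(\vt)$ has this feedback. Let $\mu_\vt$ be its first marginal, and let $F(\vt)\in\hat h(\vt)$ be its velocity. Uniqueness and the moment bound in Lemma \ref{march} show that $F$ is continuous.

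Linear test functions give $\int J_{22}u\,dm_0=0$. Therefore
\[
\ell\cdot F(0)=\int\ell\cdot(J_{12}-GJ_{22})u\,dm_0=\int\chi(\ell\cdot\Delta u)\;\ell\cdot\Delta u\;\mu_0(du)>0,
\]
because $\mu_0$ has full support. Take the path that equals $0$ for $t\le0$ and solves $\dot\vt=F(\vt)$ for $t\ge0$. By Lemma \ref{march} it is a bounded solution of (\ref{di}), and it is not identically zero. So $\K\ne\{0\}$. The other claims follow from Theorem \ref{main}.
\end{proof}

\section{Discussion on the assumptions: Verification of (A6) and (A7)}
\label{disc}

In \cite{kb} the faster inclusion has a single attracting point $\lambda(\theta)$. This point is an equilibrium for every stationary policy. Differentiating the equilibrium equation at the origin gives, with $\Lambda=\partial_\theta\lambda(0)$,
\begin{equation}
\label{RF}
J_{21}(\nu)=-J_{22}(\nu)\Lambda\quad\text{for all }\nu\in D .
\end{equation}

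\begin{lem}
\label{verify6}
Suppose that (\ref{RF}) holds for some matrix $\Lambda$, and that the inclusions
\[
\dot w\in\{J_{22}(\nu)w:\nu\in D\},\qquad\dot\theta\in\{(J_{11}(\nu)+J_{12}(\nu)\Lambda+\kappa_0I)\theta:\nu\in D\}
\]
are exponentially stable. Then \textbf{(A6)} holds.
\end{lem}
\begin{proof}
Let $V$ and $V_0$ be given by Lemma \ref{conv} for the first and the second inclusion. Put $w'=w-\Lambda\theta$ and $V_1(\theta,w)=RV(w')$. The left side of \textbf{(A6)} is at most $-|\theta|^2+C|\theta||w'|-R|w'|^2$. This is negative definite for large $R$. Multiply both functions by a large constant.
\end{proof}

\begin{rmk}
Condition (\ref{RF}) says that $J_{22}^{-1}J_{21}$ is independent of the policy, whereas (\ref{LF}) says this of $J_{12}J_{22}^{-1}$. Neither implies the other. So the hypotheses under which \cite{kb} proves convergence do not protect the rate. When $D$ is a single point, Lemma \ref{verify6} reduces to the Hurwitz conditions of \cite{konda,mokkadem}.
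\end{rmk}

\begin{lem}
\label{verify7}
Suppose that $H$ is affine in $x$ and that $p$ does not depend on $x$. Then \textbf{(A1)--(A4)} and \textbf{(A6)} imply \textbf{(A7)}.
\end{lem}
\begin{proof}
Now $\tilde H(x,\cdot)=Jx$. So (\ref{scaled}) holds on every sample path, with $|r_n|\le o(1)(1+|X_n|)$ for a deterministic $o(1)$. In the proof of (\ref{onestep}), the restriction $|x_n|\le\delta_0$ served only to compare $P_{x_n}$ with $P_0$ and to bound the noise. Here the kernels agree, and $|\xi_{n+1}|^2\le C(1+b(n)|X_n|^2)$. The same proof therefore gives, for all large $n$,
\[
E[W_{n+1}|\F_n]\le W_n+a(n)\big(C-\tfrac18|X_n|^2\big).
\]
The sequence $b(n)^2/a(n)$ decreases, since $2\beta>\alpha$. Hence $W'_n=b(n)^2W_n/a(n)$ satisfies
\[
E[W'_{n+1}|\F_n]\le W'_n+Cb(n)^2-\tfrac18b(n)|\tilde x_n|^2,\qquad W'_n\ge c|\tilde x_n|^2 .
\]
By the supermartingale convergence theorem, $x_n$ is bounded and $\sum_nb(n)|x_n|^2<\infty$ a.s. Since $|x_{n+1}-x_n|=O(b(n))$ and $\sum_nb(n)=\infty$, it follows that $x_n\to0$.
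\end{proof}

\begin{rmk}
Our setting is narrower than that of \cite{kb} in the ways usual for rate results. We take finite irreducible noise, bounded martingale differences, local smoothness and polynomial step sizes. The control process is as general as in \cite{kb}. In particular, it can model any dependence of the sampling rule on the iterates, continuous or not.
\end{rmk}

\section{Application: Polyak--Ruppert averaging with adaptively collected data}
\label{app1}

\subsection{\textit{Problem Definition}}

Consider a single recursion and its running mean,
\begin{equation}
\label{sa}
w_{n+1}=w_n+b(n)g_{n+1},\qquad g_{n+1}=g(w_n,Z_n,A_n)+M_{n+1},\qquad\bar w_n=\frac1n\sum_{l=1}^nw_l ,
\end{equation}
with $\frac12<\beta<1$. In this section $J$, $\xi$ and $v$ refer to this recursion. We assume that it satisfies \textbf{(A1)--(A5)} and \textbf{(A7)}, and that $\dot w\in\{J(\nu)w:\nu\in D\}$ is exponentially stable.

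\subsection{\textit{The failure of averaging}}

The set $\Erg$ now does not depend on $\vt$. Let $\mathcal M=\{\int u\,dm:m\in\Erg\}$. This is the compact convex set of long-run means of the controlled Ornstein--Uhlenbeck process.

\begin{cor}
\label{pr}
Under every control, $(\bar w_n-w^*)/\sqrt{b(n)}$ converges almost surely to the set $(1-\beta/2)^{-1}\mathcal M$. Under some control, every point of this set is almost surely a limit point. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n(\bar w_n-w^*)$ is tight under every control;
\item $\mathcal M=\{0\}$;
\item $J(\nu)$ does not depend on $\nu\in D$.
\end{enumerate}
\end{cor}
\begin{proof}
The sequence $\theta_{n+1}=\bar w_n$ satisfies (\ref{slow}) with $a(n)=1/n$ and $h=w-\theta$. Here $\kappa_0=\frac12$, and Lemma \ref{verify6} applies with $\Lambda=0$. The inclusion (\ref{di}) is $\dot\vt\in-(1-\beta/2)\vt+\mathcal M$, so $\K=(1-\beta/2)^{-1}\mathcal M$. Since $J_{12}=I$, condition (\ref{LF}) is (iii). Apply Theorems \ref{main} and \ref{dich}.
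\end{proof}

Condition (iii) is restrictive. In least squares regression, $-J(\nu)$ is the second moment matrix of the design. In asynchronous tabular algorithms, the rows of $J(\nu)$ are multiplied by the visit frequencies. These are the very quantities that adaptive sampling is meant to change.

The control need not be hostile for the loss to occur. Let $R_n$ be bounded i.i.d. rewards with mean $w^*=0$ and variance $\sigma^2>0$. A learner compares this arm with a safe arm of known value $0$, using an $\epsilon$-greedy rule. It samples the arm with probability $p_+=1-\epsilon$ if $w_n>0$, and with probability $p_-=\epsilon$ otherwise, where $0<\epsilon<\frac12$. Let $I_{n+1}$ be the indicator of a sample, and let
\[
w_{n+1}=w_n+b(n)I_{n+1}(R_{n+1}-w_n).
\]

\begin{cor}
\label{greedy}
For this $\epsilon$-greedy learner,
\[
\frac{\bar w_n-w^*}{\sqrt{b(n)}}\ \longrightarrow\ -\frac{(1-2\epsilon)\,\sigma}{(1-\beta/2)\sqrt\pi}\quad\text{a.s.}
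\]
\end{cor}
\begin{proof}
Here $S$ is a point, $U=\{+,-\}$, $J(i)=-p_i$ and $\Sigma(i)=p_i\sigma^2$. Lemmas \ref{verify6} and \ref{verify7} give \textbf{(A6)} and \textbf{(A7)}. Consider the measures $m_t$ in (\ref{limitpath}). The measure $\sum_ip_im_t(du,i)$ annihilates $\frac12\sigma^2f''-uf'$ for every test function $f$. So it is a multiple of $N(0,\sigma^2/2)$, and it has no atom at $0$. By the sampling rule, $m_t$ gives no mass to the open sets $\{u>0,\,i=-\}$ and $\{u<0,\,i=+\}$. Hence its first marginal is proportional to $N(0,\sigma^2/2)$ weighted by $1/p_+$ on $u>0$ and by $1/p_-$ on $u<0$. Its mean is
\[
\bar u=\frac{p_--p_+}{p_-+p_+}\cdot\frac\sigma{\sqrt\pi}.
\]
The only solution of $\dot\vt=-(1-\beta/2)\vt+\bar u$ that is bounded on $\R$ is the stated constant.
\end{proof}

\subsection{\textit{A corrected average}}

Suppose that $p$ does not depend on $w$. The sampling may still depend on $w_n$ through the control. Suppose also that we observe uniformly bounded $\F_{n+1}$-measurable matrices $\hat J_{n+1}$ with
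\[
\big|E[\hat J_{n+1}|\F_n]-J(Z_n,A_n)\big|\le C|w_n-w^*| .
\]
Typically $\hat J_{n+1}$ is the derivative in $w$ of the sampled update. To estimate $\ell\cdot w^*$ for a given $\ell\ne0$, run the adjoint recursion
\begin{equation}
\label{adj}
y_{n+1}=y_n+b(n)\big[\ell+\hat J_{n+1}^Ty_n\big],\qquad y_1=0,
\end{equation}
and report
\begin{equation}
\label{est}
\hat\mu_n=\frac1n\sum_{l=1}^n\big(\ell\cdot w_l+2\,y_l\cdot g_{l+1}\big).
\end{equation}
This costs one vector of memory and one vector--Jacobian product per step. It uses no knowledge of the control.

The factor $2$ is easiest to see in continuous time. If $dw=Jw\,dt+d\xi$ and $dy=(\ell+J^Ty)\,dt$, then $\ell\cdot w\,dt+2y\cdot dw=y\cdot d\xi+d(y\cdot w)$, however $J$ varies. The right side is a martingale increment plus an exact differential.

\begin{thm}[Averaging under an arbitrary control]
\label{repair}
Under every control, $y_n$ is almost surely bounded and
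\begin{equation}
\label{rep}
\hat\mu_n-\ell\cdot w^*=\frac1n\sum_{l=1}^ny_l\cdot\xi_{l+1}+o(n^{-1/2})\quad\text{a.s.}
\end{equation}
Let $Q_n=\sum_{l\le n}E[(y_l\cdot\xi_{l+1})^2|\F_l]$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item Under every control, $\sqrt n(\hat\mu_n-\ell\cdot w^*)$ is tight, and $0<\liminf Q_n/n\le\limsup Q_n/n<\infty$ a.s.
\item Under every control, the times $\tau_t=\min\{n:Q_n\ge t\}$ satisfy
\[
\frac{\tau_t}{\sqrt t}\,\big(\hat\mu_{\tau_t}-\ell\cdot w^*\big)\Rightarrow N(0,1)\quad\text{as }t\to\infty .
\]
If $g(w^*,\cdot)\equiv0$, then $Q_n$ may be replaced here by the observable quantity $\sum_{l\le n}(y_l\cdot g_{l+1})^2$.
\item Under a stationary policy $\nu$, $\sqrt n(\hat\mu_n-\ell\cdot w^*)$ is asymptotically normal with mean zero and the Polyak--Ruppert variance $\ell^TJ(\nu)^{-1}\Sigma(\nu)J(\nu)^{-T}\ell$.
\end{enumerate}
\end{thm}
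\begin{proof}
Take $w^*=0$. We first bound $y_n$. The transition matrices of $\dot y\in\{J(\nu)^Ty\}$ are transposes of those of $\dot w\in\{J(\nu)w\}$, with the control reversed in time. So the former inclusion is exponentially stable as well. Take $V$ from Lemma \ref{conv} and the corresponding $V_2$ from Lemma \ref{poisson}(ii). Put $W_n=1+V(y_n)+b(n)V_2(y_n,Z_n)$. For large $n$, the expansion used in Lemma \ref{energy} and \textbf{(A7)} give
\[
W_{n+1}-W_n\le b(n)(C-cW_n)+N_{n+1}-N_n,\qquad W_{n+1}\le2W_n,
\]
where $N$ is a martingale with $|N_{n+1}-N_n|\le Cb(n)W_n$. The series $\sum_n(N_{n+1}-N_n)/W_n$ converges a.s., because $\sum_nb(n)^2<\infty$. While $W_n\ge C/c$, the increment of $\log W_n$ is at most the corresponding term of this series. Hence $W_n$, and so $y_n$, is bounded.

Next, (\ref{sa}) and (\ref{adj}) give
\[
\frac{y_{l+1}\cdot w_{l+1}-y_l\cdot w_l}{b(l)}=\ell\cdot w_l+y_l\cdot\hat J_{l+1}w_l+y_l\cdot g_{l+1}+O(b(l)).
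\]
Also $g_{l+1}=J(l)w_l+\xi_{l+1}+v(Z_l)-v(Z_{l+1})+O(|w_l|^2)$. Combining the two,
\begin{align*}
\ell\cdot w_l+2y_l\cdot g_{l+1}-y_l\cdot\xi_{l+1}
={}&\frac{y_{l+1}\cdot w_{l+1}-y_l\cdot w_l}{b(l)}-y_l\cdot\big(\hat J_{l+1}-E[\hat J_{l+1}|\F_l]\big)w_l\\
&+y_l\cdot\big(v(Z_l)-v(Z_{l+1})\big)+O(b(l)+|w_l|^2).
\end{align*}
Sum over $l\le n$, and recall from Lemma \ref{apriori} that $|w_l|^2=O(b(l)\log l)$. By summation by parts, the first term on the right contributes $O(n^{\beta/2}\sqrt{\log n})$ and the third contributes $O(n^{1-\beta})$. The fourth contributes $O(n^{1-\beta}\log n)$. The second is a martingale difference of size $O(|w_l|)$. Since $\sum_l|w_l|^2/l<\infty$, its sum is $o(\sqrt n)$ by Kronecker's lemma. As $\frac12<\beta<1$, all four contributions are $o(\sqrt n)$. This proves (\ref{rep}).

(i) The martingale increments in (\ref{rep}) are at most $C|y_l|(1+|w_l|)$, which is $\F_l$-measurable and almost surely bounded in $l$. Tightness follows by stopping, and $Q_n=O(n)$. For the lower bound on $Q_n$, use \textbf{(A5)} to apply Lemma \ref{poisson}(ii) to a large multiple of $-y^T\Sigma(z,i)y$. Sum the resulting inequality along $(y_l,Z_l,A_l)$. The terms in $V_2$ contribute $o(n)$, by the martingale strong law and because $y_{l+1}-y_l\to0$. Hence
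\[
Q_n\ge c\sum_{l\le n}|y_l|^2-o(n).
\]
On the other hand, $\sum_{l\le n}(\ell+\hat J_{l+1}^Ty_l)=\sum_{l\le n}(y_{l+1}-y_l)/b(l)=O(n^\beta)$. So $n|\ell|\le C\sum_{l\le n}|y_l|+o(n)$. The Cauchy--Schwarz inequality now gives $\liminf Q_n/n>0$.

(ii) Almost surely $Q_{\tau_t}/t\to1$, and $\tau_t=O(t)$ by (i). The bound on the increments gives the conditional Lindeberg condition. The claim follows from (\ref{rep}) and the martingale central limit theorem \cite{hall}. If $g(w^*,\cdot)\equiv0$, we can take $v=0$. Then $g_{l+1}=\xi_{l+1}+o(1)$, so $\sum_{l\le n}(y_l\cdot g_{l+1})^2=Q_n+o(n)$, and the same argument applies.

(iii) Under a stationary policy, (\ref{adj}) is a bounded stochastic approximation with Markov noise and a vanishing error term. Its mean field is $\ell+J(\nu)^Ty$. By the single time-scale result of \cite{borkar} and \cite[Section 3]{kb}, $y_n\to y^*=-J(\nu)^{-T}\ell$. Hence $Q_n/n\to y^{*T}\Sigma(\nu)y^*$, and the martingale central limit theorem applies to (\ref{rep}).
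\end{proof}

\section{Application: Off-policy temporal difference learning with adaptive behaviour policies}
\label{app2}

\subsection{\textit{Problem Definition}}

Consider a finite Markov decision process with state space $S$, bounded rewards and discount factor $\gamma\in(0,1)$. We want the value function $V^\pi$ of a target policy $\pi$, using feature vectors $\phi(z)\in\R^d$ that span $\R^d$. There is a finite family of behaviour policies $\pi_i$, $i\in U$. Each gives positive probability to every action and makes the state process irreducible. The $\epsilon$-greedy policies of a communicating model form such a family. At time $n$ the learner acts according to $\pi_{A_n}$, where $A_n$ may depend on the whole history.

Let $\psi(z)$ be the expected next feature vector from state $z$ under $\pi$. For $\nu\in D$, with state marginal $\nu(z)$, put
\[
\mathsf C(\nu)=\sum_z\nu(z)\phi(z)\phi(z)^T,\qquad\mathsf A(\nu)=\sum_z\nu(z)\phi(z)\big(\phi(z)-\gamma\psi(z)\big)^T .
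\]
The TD solution generally moves with the behaviour policy. To have a common limit we assume \textit{realizability}, that is, $V^\pi=\theta^*\cdot\phi$ for some $\theta^*$. The features are \textit{Bellman complete} if the Bellman operator of $\pi$ preserves their span. Under realizability this means that $\psi(z)=\mathsf F\phi(z)$ for all $z$ and some matrix $\mathsf F$. In general, the least squares fit of $\psi$ on $\phi$ under $\nu$ is
\[
\mathsf F(\nu)=\Big(\sum_z\nu(z)\psi(z)\phi(z)^T\Big)\mathsf C(\nu)^{-1}.
\]

\subsection{\textit{The TDC Algorithm}}

Let $\phi_n=\phi(Z_n)$, and let $R_n$ be the reward of the transition from $Z_n$ to $Z_{n+1}$. Let $\rho_n$ be the ratio of the probabilities that $\pi$ and $\pi_{A_n}$ give to the action taken. The action and the reward are revealed together with $Z_{n+1}$. With $\delta_n(\theta)=R_n+\gamma\theta\cdot\phi_{n+1}-\theta\cdot\phi_n$, the importance-weighted TDC algorithm \cite{sutton,maei} is
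\begin{equation}
\label{tdceq}
\begin{split}
\theta_{n+1}&=\theta_n+a(n)\rho_n\big[\delta_n(\theta_n)\phi_n-\gamma\phi_{n+1}\phi_n^Tw_n\big],\\
w_{n+1}&=w_n+b(n)\big[\rho_n\delta_n(\theta_n)-\phi_n^Tw_n\big]\phi_n .
\end{split}
\end{equation}
For one fixed behaviour policy, convergence was proved in \cite{kb} assuming bounded iterates, and in \cite{mahadevan} without that assumption.

\subsection{\textit{Convergence and rate}}

\begin{thm}[TDC under adaptive behaviour]
\label{tdc}
Assume \textbf{(A3)} with $\alpha<1$, and realizability. Assume that $\mathsf A(\nu)$ is non-singular for all $\nu\in D$, and that $E[\rho_n^2\delta_n(\theta^*)^2|Z_n=z,A_n=i]>0$ for all $z,i$.
\begin{enumerate}[label=(\roman*)]
\item Under every control, $(\theta_n,w_n)\to(\theta^*,0)$ a.s.
\item If $\mathsf F(\nu)$ is constant on $D$, then $(\theta_n-\theta^*)/\sqrt{a(n)}$ is tight under every control. Otherwise there is a control under which $\limsup_n|\theta_n-\theta^*|/\sqrt{b(n)}$ is almost surely a positive constant.
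\item Bellman completeness implies that $\mathsf F(\nu)$ is constant. The converse holds if no $\phi(z)$ is zero and the state marginals of $D$ span $\R^S$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $H$ be the conditional mean of the update direction given $(Z_n,A_n)$. It is affine, and by realizability it vanishes at $(\theta^*,0)$ for every $(z,i)$. So $v=0$, and \textbf{(A1)--(A5)} hold. Move $\theta^*$ to the origin. Then
\[
J_2(\nu)x=-\mathsf A(\nu)\theta-\mathsf C(\nu)w,\qquad J_1(\nu)x=J_2(\nu)x+\mathsf A(\nu)^Tw .
\]
In general (\ref{RF}) fails, so we verify \textbf{(A6)} directly. For $V_0=\frac12|\theta|^2$ and $V_1'=\frac12|w|^2-\theta\cdot w$,
\[
\nabla V_0\cdot J_1(\nu)x+\nabla_wV_1'\cdot J_2(\nu)x=-w^T\mathsf C(\nu)w\le-c|w|^2 .
\]
It remains to gain a term $-|\theta|^2$. For $\theta\ne0$, the compact convex set $\{\mathsf A(\nu)\theta:\nu\in D\}$ misses the origin. Separation and a partition of unity on the sphere give a map $\omega$, homogeneous of degree one and smooth off the origin, with $\omega(\theta)\cdot\mathsf A(\nu)\theta\ge|\theta|^2$ for all $\nu\in D$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
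\[
V_1''(\theta,w)=\chi(|w|/|\theta|)\;w\cdot\omega(\theta),\qquad V_1''(0,w)=0 .
\]
This function is smooth off the origin, so it lies in $\Q$. Where $|w|\le|\theta|$, we have $\nabla_wV_1''\cdot J_2(\nu)x\le-|\theta|^2+C|\theta||w|$. Elsewhere this quantity is at most $C|w|^2$. In both cases it is at most $-\frac12|\theta|^2+C|w|^2$. Therefore, for small $\eta>0$, suitable multiples of $V_0$ and $V_1'+\eta V_1''$ satisfy \textbf{(A6)}.

Part (i) is now Lemma \ref{verify7}. Since $J_{12}(\nu)J_{22}(\nu)^{-1}=\gamma\mathsf F(\nu)$, part (ii) is Theorem \ref{dich}. Finally, $\mathsf F(\nu)\equiv\mathsf F$ means that
\[
\sum_z\nu(z)\big(\psi(z)-\mathsf F\phi(z)\big)\phi(z)^T=0\quad\text{for all }\nu\in D .
\]
This holds under Bellman completeness. If the marginals span $\R^S$, it forces each matrix $(\psi(z)-\mathsf F\phi(z))\phi(z)^T$ to vanish. This proves (iii).
\end{proof}

\begin{rmk}
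The slow rate already occurs with two states. Let the action select the next state, let $\pi$ be uniform, and take $\phi(1)=1$, $\phi(2)=2$ and $\gamma=\frac12$. Let the rewards be independent random signs, so that $\theta^*=0$. Then $\psi\equiv\frac32$ and $\mathsf A(\nu)>0$, but the features are not Bellman complete. Any two distinct, fully supported, state-independent behaviour policies give marginals that span $\R^2$.
\end{rmk}

\section{Conclusion}

We found the exact worst-case rate of two time-scale stochastic approximation with finite state controlled Markov noise, including the constant. Unless one algebraic identity holds, the control can make the slower iterate as inaccurate, in order of magnitude, as the faster one. This removes the benefit of Polyak--Ruppert averaging, and an adjoint correction restores it.

Three questions remain open. The first is to describe all limit laws at the scale $\sqrt{a(n)}$ when (\ref{LF}) holds. The second is to treat general state spaces, where Lemma \ref{poisson}(i) can fail. The third is to correct the whole averaged vector online at a cost linear in the dimension, since (\ref{est}) needs one adjoint recursion for each coordinate.

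\end{document}
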